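# FACTORIZED SPARSE APPROXIMATE INVERSE PRECONDITIONINGS: HOW THE SPARSITY PATTERN AMPLIFIES LOCAL ERRORS

Claude

*Autonomous unpublished manuscript*

*This paper studies how much the spectral condition number can grow when the rows of a factorized sparse approximate inverse (FSAI) preconditioner are computed only to a fixed relative accuracy. Up to a factor depending only on the loss in Kaporin's functional, the condition number is at most raised to the power $q$, where $q$ is an easily computed integer determined by the sparsity pattern. The worst-case exponent over all symmetric positive-definite matrices is at least $\lceil\sqrt q\,\rceil$ for every pattern. It equals $q$ for the standard lexicographically ordered grid patterns and for all block patterns with sufficiently large blocks. The patterns that do not amplify errors are exactly the perfect elimination patterns bordered by full rows. Band matrices are constructed for which unpreconditioned local CG iterations meet the usual stopping criterion but turn a bounded condition number into an exponentially large one. Bibliography: 12 titles.*

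## 1. Introduction

The FSAI preconditioner [2] for a symmetric positive-definite (SPD) matrix $A$ of order $n$ is a lower triangular matrix $G$ with a prescribed sparsity pattern $S$. Its rows are found from independent local linear systems and are scaled so that $GAG^T$ has unit diagonal. Yeremin, Kolotilina, and Nikishin [1] proposed solving the local systems iteratively. This yields an approximate preconditioner $H$ with the same pattern and the same normalization. They showed that the ratios $\gamma_i=h_{ii}/g_{ii}\le1$ measure the energy-norm errors of the rows, and they based a stopping criterion on the diagonal entries of $H$. In their experiments, a modest fixed tolerance was sufficient.

The known spectral estimates are much less favorable. Set $\mu=\lambda_{\min}(GAG^T)$ and $K=\prod_i\gamma_i^{-2}$. Theorem 3.1 in [1] compares the spectra of $HAH^T$ and $GAG^T$ provided that $\|I-HG^{-1}\|_2<1$, and [1, (3.16)] states that

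$$\|I-HG^{-1}\|_2^2\le \frac2\mu\sum_{i=1}^n(1-\gamma_i). \tag{1.1}$$

Thus, the total error is required to be of order $\mu$. For larger errors, one can use the determinantal inequality of Hong and Pan [3] (see also [1, (2.30)]), which gives

$$\lambda_{\min}(HAH^T)\ge\frac{\det GAG^T}{\mathrm eK}\ge\frac{\mu^{n-1}}{\mathrm eK}. \tag{1.2}$$

Neither estimate uses the structure of $S$. This suggests two questions. *For which patterns is a fixed local accuracy sufficient for all SPD matrices? For the other patterns, to what power can the condition number be raised?*

In Sec. 2, we define the depth $q$ of a pattern. It counts, along directed paths, the rows that fail the classical test for a perfect elimination ordering. We prove that $\mu^{n-1}$ in (1.2) can be replaced by $\mu^q$.

In Sec. 3, we show that the best exponent valid for all SPD matrices lies between $\lceil\sqrt q\,\rceil$ and $q$, which answers the first question completely. We also find the exponent exactly for the main classes of patterns. On an $N\times N$ grid, for instance, it equals $2N-2$ for the lexicographically ordered five-point pattern, is at most 2 for the red-black ordering, and drops to 1 if the band is filled.

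The extremal matrices of Sec. 3 have entries outside $S$, and the errors are specially chosen. In Sec. 4, we therefore give an example of exponential growth in which $S$ is the pattern of $A$ and the errors are those of the conjugate gradient (CG) method.

We mention some related work. Kaporin's functional and the CG estimates based on it are treated in [4]; for recent developments, including the connection with Vecchia's approximation, see [5]. Dropping small entries from a computed FSAI preconditioner is considered in [6]. For nonfactorized approximate inverses, dropping and rounding errors are analyzed in [7] and [8]. In [9], the diagonal entries of an inexactly computed inverse factor are estimated through the energy-norm errors of its rows. To our knowledge, the way in which the graph of $S$ governs the spectral effect of such errors has not been studied.

## 2. The depth of a pattern and the upper bound

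We describe a pattern $S$ by the sets $J_i\subseteq\{1,\dots,i-1\}$ of the admissible off-diagonal positions in rows $i=1,\dots,n$. Let $\widetilde G$ be the unit lower triangular matrix of pattern $S$ whose $i$th row has the off-diagonal part $\tilde g_i$ determined by the local system

$$A_i\tilde g_i=-A[J_i,\{i\}],\qquad A_i=A[J_i,J_i]. \tag{2.1}$$

The *exact FSAI preconditioner* $G$ is obtained from $\widetilde G$ by the positive row scaling for which $\operatorname{diag}(GAG^T)=I$. If the $\tilde g_i$ are replaced by arbitrary vectors $\tilde h_i$, the same procedure gives a unit triangular matrix $\widetilde H$ and an *approximate FSAI preconditioner* $H$ with $\operatorname{diag}(HAH^T)=I$.

A geometric description will be convenient. Let $A=VV^T$, where $V$ is square, and let $v_i$, $u_i$, and $w_i$ be the rows of $V$, $U=GV$, and $W=HV$. Set $\mathcal U_i=\operatorname{span}\{v_j:j\in J_i\}$. By (2.1), $u_i$ is the normalized component of $v_i$ orthogonal to $\mathcal U_i$. Consequently,

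$$w_i=\gamma_iu_i+y_i,\qquad y_i\in\mathcal U_i,\qquad \|y_i\|^2=1-\gamma_i^2,\qquad \gamma_i=h_{ii}/g_{ii}\in(0,1]. \tag{2.2}$$

Conversely, any vectors of this form determine an approximate FSAI preconditioner. By the Pythagorean theorem (cf. [1, Lemma 3.2]),

$$\gamma_i^{-2}=1+g_{ii}^2\,(\tilde h_i-\tilde g_i)^TA_i(\tilde h_i-\tilde g_i). \tag{2.3}$$

The number $K=\prod_i\gamma_i^{-2}$ equals $[\beta(HAH^T)/\beta(GAG^T)]^n$, where $\beta(M)=n^{-1}\operatorname{tr}M\,(\det M)^{-1/n}$ is Kaporin's functional. Both preconditioned matrices have unit diagonal. Hence their smallest eigenvalues are at most 1, and their largest eigenvalues lie in $[1,n]$.

Now we introduce the graph of the pattern. Add an auxiliary index $n+1$ with $J_{n+1}=\{1,\dots,n\}$, and draw an arc $j\to i$ whenever $j\in J_i$. Two indices joined by an arc are *adjacent*. All paths are directed and may have length zero. If $J_i\ne\emptyset$, we write $m(i)=\max J_i$.

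**Definition 2.1.** An index $i\le n+1$ is a *break* if $J_i\neq\emptyset$ and

$$J_i\not\subseteq J_{m(i)}\cup\{m(i)\}.$$

Let $d(i)$ be the largest number of breaks on a path ending at $i$, endpoints included. The *depth* of $S$ is $q=q(S)=d(n+1)$.

The inclusion that fails at a break is the one used by Rose, Tarjan, and Lueker [10] to test whether an ordering is a perfect elimination ordering. The depth can be found in a single pass over the pattern, because $d(i)$ equals $\max_{j\in J_i}d(j)$, increased by one if $i$ is a break. In particular,

$$d(j)\le d(i)\ \text{ for } j\in J_i,\ \text{ with strict inequality if } i \text{ is a break}. \tag{2.4}$$

Write $j\lhd i$ if $d(j)<d(i)$, or if $d(j)=d(i)$ and $j<i$. This is a linear order that begins with $1$ and ends with $n+1$. By (2.4), $j\lhd i$ for all $j\in J_i$.

The first lemma shows that a factor $\mu^{-1}$ is lost only at a break.

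**Lemma 2.1.** *Let $P_i$ be the orthogonal projector onto $\mathcal U_i$, so that $P_{n+1}=I$. For $x\in\mathbb R^n$, set $\xi_j=(u_j,x)$ and*

$$R_i=\sum_{j\lhd i}\mu^{\,d(j)-d(i)}\,\xi_j^2 .$$

*Then $\|P_ix\|^2\le R_i$ for $i=1,\dots,n+1$.*

*Proof.* We use induction on $i$. The case $J_i=\emptyset$ is trivial.

Let $J_i\neq\emptyset$, let $i$ not be a break, and put $m=m(i)$. Then $\mathcal U_i$ is contained in the orthogonal sum of $\mathcal U_m$ and $\operatorname{span}\{u_m\}$. Since $m\lhd i$ and $\mu\le1$, we have

$$\|P_ix\|^2\le\|P_mx\|^2+\xi_m^2\le R_m+\xi_m^2\le R_i .$$

Let $i$ be a break, and put $T=\{j:d(j)<d(i)\}$. By (2.4), $J_i\subseteq T$, and $J_j\subseteq T$ for every $j\in T$. Hence the vectors $u_j$, $j\in T$, form a basis of $\operatorname{span}\{v_j:j\in T\}$, and this space contains $\mathcal U_i$. The Gram matrix $\Gamma$ of this basis is a principal submatrix of $GAG^T$, whence $\lambda_{\min}(\Gamma)\ge\mu$. With $\xi=(\xi_j)_{j\in T}$, we obtain

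$$\|P_ix\|^2\le\xi^T\Gamma^{-1}\xi\le\mu^{-1}\sum_{j\in T}\xi_j^2\le R_i.\qquad\square$$

To accumulate the errors of the rows without losing a constant factor at each step, we use the function $\varphi(\lambda)=\lambda\mathrm e^{1-\lambda}$. It is an increasing bijection of $(0,1]$ onto itself, and

$$\varphi(t\lambda)\ge t\varphi(\lambda),\qquad 0<t\le1. \tag{2.5}$$

**Lemma 2.2.** *Let $\lambda,\lambda',\gamma\in(0,1]$ satisfy $\varphi(\lambda')=\gamma^2\varphi(\lambda)$. If $R\ge0$ and $(\omega-\gamma\xi)^2\le(1-\gamma^2)R$, then*

$$\lambda'(R+\xi^2)\le\lambda R+\omega^2 .$$

*Proof.* If $\gamma=1$, then $\lambda'=\lambda$ and $\omega=\xi$, and the assertion is clear. Otherwise, $\sigma=\lambda-\lambda'>0$ and

$$\lambda'(1+\sigma)\le\lambda'\mathrm e^{\sigma}=\gamma^2\lambda=\gamma^2(\lambda'+\sigma).$$

This can be rewritten as $1+(1-\gamma^2)/\sigma\le\gamma^2/\lambda'$. By the Cauchy–Schwarz inequality,

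$$\gamma^2\xi^2\le\Big(|\omega|+\sqrt{(1-\gamma^2)R}\Big)^2\le\Big(1+\frac{1-\gamma^2}{\sigma}\Big)(\omega^2+\sigma R)\le\frac{\gamma^2}{\lambda'}(\omega^2+\sigma R).$$

Thus, $\lambda'\xi^2\le\omega^2+(\lambda-\lambda')R$. □

We can now prove the main estimate. It does not require the errors to be small.

**Theorem 2.1.** *Let $A$ be an SPD matrix, and let $G$ and $H$ be its exact and approximate FSAI preconditioners with a pattern of depth $q$. Then*

$$\lambda_{\min}(HAH^T)\ge\frac{\lambda_{\min}^{\,q}(GAG^T)}{\mathrm eK} \tag{2.6}$$

*and*

$$\operatorname{cond}(HAH^T)\le \mathrm eK\big(1+\sqrt{\ln K}\big)^2\,\big[\operatorname{cond}(GAG^T)\big]^q . \tag{2.7}$$

*Proof.* Fix $x$, keep the notation of Lemma 2.1, and set $\omega_j=(w_j,x)$. Define $\lambda_i\in(0,1]$ by

$$\varphi(\lambda_i)=\mu^{d(i)}\prod_{j\lhd i}\gamma_j^2 .$$

We show by induction along the order $\lhd$ that

$$\lambda_iR_i\le\sum_{j\lhd i}\omega_j^2. \tag{2.8}$$

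For $i=1$, both sides vanish. Assume (2.8) for some $i\le n$, let $i'$ be the next index, and put $t=\mu^{d(i')-d(i)}\le1$. Then $tR_{i'}=R_i+\xi_i^2$. By (2.2) and Lemma 2.1,

$$(\omega_i-\gamma_i\xi_i)^2=(y_i,P_ix)^2\le(1-\gamma_i^2)R_i .$$

Define $\lambda'$ by $\varphi(\lambda')=\gamma_i^2\varphi(\lambda_i)$. By (2.5), $\varphi(\lambda_{i'})=t\varphi(\lambda')\le\varphi(t\lambda')$, so that $\lambda_{i'}\le t\lambda'$. Lemma 2.2 now yields

$$\lambda_{i'}R_{i'}\le\lambda'(R_i+\xi_i^2)\le\lambda_iR_i+\omega_i^2,$$

which proves (2.8) for $i'$.

For $i=n+1$, inequality (2.8) and Lemma 2.1 give $\lambda_{n+1}\|x\|^2\le\|Wx\|^2$. Since $HAH^T=WW^T$ and $\mathrm e\lambda_{n+1}\ge\varphi(\lambda_{n+1})=\mu^q/K$, we obtain (2.6).

Further, (2.2) and the inequality $\|U\|_2\ge1$ imply that

$$\|W\|_2\le\|U\|_2+\Big(\sum_i(1-\gamma_i^2)\Big)^{1/2}\le\big(1+\sqrt{\ln K}\big)\|U\|_2 .$$

Together with (2.6), this proves (2.7) for $q\ge1$. If $q=0$, then there are no breaks. Descending from $i=n+1$, we find that $J_i=\{1,\dots,i-1\}$ for all $i$. Hence $GAG^T=I$, and (2.7) again follows. □

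**Remark 2.1.** Suppose that none of the indices $1,\dots,n$ is a break, as is the case for band patterns. Then Lemma 2.1 gives $\|P_ix\|^2+\xi_i^2\le\|Ux\|^2$ for $i\le n$. The vector $u_i-w_i$ lies in $\mathcal U_i+\operatorname{span}\{u_i\}$ and has squared norm $2(1-\gamma_i)$. Therefore,

$$\|I-HG^{-1}\|_2^2=\|(U-W)U^{-1}\|_2^2\le2\sum_{i=1}^n(1-\gamma_i),$$

that is, (1.1) holds without the factor $1/\mu$. This special case can also be deduced from the classical theory of positive-definite completions on chordal graphs [11], because for such patterns $(G^TG)^{-1}$ agrees with $A$ on the pattern.

**Remark 2.2.** Consider a multicolor ordering, in which $1,\dots,n$ are divided into $\chi$ consecutive groups with no arcs inside a group. A path meets each group at most once, and the first group contains no breaks. Hence $q\le\chi$, whatever the order of the matrix.

## 3. Lower bounds and patterns that do not amplify errors

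Fix a tolerance $\tau\in(0,1)$. We define the *amplification exponent* $p(S)$ as the infimum of the numbers $p\ge0$ for which there is a constant $C=C(S,\tau,p)$ such that

$$\operatorname{cond}(HAH^T)\le C\,\big[\operatorname{cond}(GAG^T)\big]^p \tag{3.1}$$

for all SPD matrices $A$ and all $H$ with $\min_i\gamma_i\ge1-\tau$. No sparsity is required of $A$. All the results below hold for every $\tau$, and so we omit $\tau$ from the notation. By Theorem 2.1, $p(S)\le q(S)$.

A pair of distinct nonadjacent indices from $\{1,\dots,n\}$ will be called a *gap*. For two gaps, we write $\Pi\Rightarrow\Pi'$ if there is an index $i$ such that $\Pi\subseteq J_i$ and a path leads from $i$ to an element of $\Pi'$. This relation is transitive and implies that $\max\Pi<\max\Pi'$. A sequence $\Pi_1\Rightarrow\dots\Rightarrow\Pi_r$ is a *chain* of length $r$. Every subsequence of a chain is again a chain.

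**Lemma 3.1.** *A pattern of depth $q\ge1$ has a chain $\Pi_1,\dots,\Pi_q$ such that $\Pi_t\subseteq J_{i_t}$ for some distinct indices $i_1,\dots,i_q\le n+1$.*

*Proof.* Take a path with breaks $i_1<\dots<i_q$, and put $m_t=m(i_t)$. The set $Z_t=J_{i_t}\setminus(J_{m_t}\cup\{m_t\})$ is nonempty, and each of its elements forms a gap with $m_t$. Let $\Pi_1$ be any such gap for $t=1$.

For $t\ge2$, let $j$ be the predecessor of $i_t$ on the path, so that a path leads from $i_{t-1}$ to $j$. If $j\in Z_t$, set $\Pi_t=\{j,m_t\}$. Otherwise, $j=m_t$ or $j\to m_t$, and we let $\Pi_t$ consist of $m_t$ and any element of $Z_t$. In both cases, $\Pi_{t-1}\Rightarrow\Pi_t$. □

Given a chain of length $r$, we can write $\Pi_t=\{a_t,b_t\}$ and choose a path

$$\mathcal P:\quad b_1\to i_1\to\cdots\to b_2\to i_2\to\cdots\to b_r,\qquad \Pi_t\subseteq J_{i_t}\quad(t<r), \tag{3.2}$$

where $i_t=b_{t+1}$ is allowed. Either element of $\Pi_1$ can serve as $b_1$. For $k\in\mathcal P\setminus\{b_1\}$, we denote the predecessor of $k$ on $\mathcal P$ by $k^-$. The coordinate vectors are denoted by $e_k$, and $f\asymp g$ means that $f/g$ lies between two positive constants.

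The next two lemmas construct extremal matrices for two kinds of chains.

**Lemma 3.2.** *Let $S$ have a chain of $r$ pairwise disjoint gaps, and let $0<\varepsilon<1$. Then there are SPD matrices $A$ and approximate FSAI preconditioners $H$, depending on $\delta\in(0,1)$, such that, as $\delta\to0$,*

$$\max_i\gamma_i^{-2}\le1+2\varepsilon^2,\qquad\lambda_{\min}(GAG^T)\asymp\delta^2,\qquad\lambda_{\min}(HAH^T)=O(\delta^{2r}). \tag{3.3}$$

*Proof.* Set

$$A=I+(1-\delta^2)\sum_{t=1}^r\big(e_{a_t}e_{b_t}^T+e_{b_t}e_{a_t}^T\big).$$

The smallest eigenvalue of $A$ is $\delta^2$, with the eigenvectors $e_{b_t}-e_{a_t}$. All the right-hand sides in (2.1) vanish, whence $G=I$ and $\mu=\delta^2$.

Let $\widetilde H$ have the following rows:

- row $i_t$, for $t<r$, is $e_{i_t}^T-\varepsilon\delta^{-1}(e_{b_t}-e_{a_t})^T$;
- row $k$, for every other $k\in\mathcal P\setminus\{b_1\}$, is $e_k^T-\varepsilon e_{k^-}^T$;
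- the remaining rows are those of $I$.

By (2.3), $\gamma_i^{-2}$ equals $1+2\varepsilon^2$, $1+\varepsilon^2$, and $1$, respectively.

Let $z=H^{-1}e_{b_1}=\widetilde H^{-1}e_{b_1}$ and $D_t=z_{b_t}-z_{a_t}$. The vector $z$ vanishes outside $\mathcal P$. We claim that

$$D_t=\alpha_t\delta^{1-t}+O(\delta^{2-t})\ \text{ with }\alpha_t\ne0,\qquad z_k=O(\delta^{1-t})\ \text{ for }k\le b_t .$$

Note that $a_t$ cannot follow $b_t$ on $\mathcal P$, since either $t=r$ or $a_t<i_t$. In particular, $z_{b_1}=D_1=1$, and the claim holds for $t=1$.

Let $t\ge2$. If $k$ lies on the segment of $\mathcal P$ from $i_{t-1}$ to $b_t$, at distance $l$ from $i_{t-1}$, then

$$z_k=\varepsilon^{l+1}\delta^{-1}D_{t-1}.$$

If $a_t$ is not on this segment, then $z_{a_t}=O(\delta^{2-t})$. If it is, then $z_{a_t}$ and $z_{b_t}$ contain different powers of $\varepsilon$. In neither case does the leading term of $D_t$ cancel, and the claim follows by induction.

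Finally,

$$\lambda_{\min}^{-1}(HAH^T)\ge e_{b_1}^T(HAH^T)^{-1}e_{b_1}=z^TA^{-1}z\ge\frac{D_r^2}{2\delta^2}, \tag{3.4}$$

which proves (3.3). □

**Lemma 3.3.** *The conclusion of Lemma 3.2 also holds if $S$ has a chain of $r\ge2$ gaps with a common element $a$.*

*Proof.* Since $a<i_1$, we can take $a_t=a$ for all $t$ in (3.2). Then $a\notin\mathcal P$. Moreover, $J_a\cap\mathcal P=\emptyset$, because $b_1$ is not adjacent to $a$ and the other vertices of $\mathcal P$ exceed $a$. Also $i_t\ne b_{t+1}$, because $a$ is adjacent to $i_t$ but not to $b_{t+1}$.

Set $\eta_{b_t}=\delta^{2t-1}$, and set $\eta_k=\delta^{2t}$ for $k\in\mathcal P$ with $b_t<k<b_{t+1}$. These numbers do not increase along $\mathcal P$. Let $A=VV^T$, where the nonsingular matrix $V$ has the rows

$$v_k=e_a+\eta_ke_k\quad(k\in\mathcal P),\qquad v_k=e_k\quad(k\notin\mathcal P).$$

All implied constants in this proof depend only on the length of $\mathcal P$.

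First we compute $U$. If $k\notin\mathcal P$, then $v_k\perp\mathcal U_k$, and $u_k=e_k$. If $k\in\mathcal P$ and $a\in J_k$, then $\mathcal U_k=\operatorname{span}\{e_j:j\in J_k\}$, and again $u_k=e_k$.

Let $k\in\mathcal P$ and $a\notin J_k$. The orthogonal complement of $\mathcal U_k$ in $\operatorname{span}\{e_j:j\in J_k\cup\{a\}\}$ is spanned by

$$f_k=e_a-\sum_{j\in J_k\cap\mathcal P}\eta_j^{-1}e_j .$$

Hence the component of $v_k$ orthogonal to $\mathcal U_k$ is $\eta_ke_k+f_k/\|f_k\|^2$, and

$$u_k=\frac{\theta_ke_k+f_k/\|f_k\|}{\sqrt{1+\theta_k^2}},\qquad\theta_k=\eta_k\|f_k\|. \tag{3.5}$$

For $k=b_1$, we have $f_k=e_a$ and $\theta_k=\delta$. For $k\neq b_1$, we have $\|f_k\|\asymp\eta_{k^-}^{-1}$. Since $a\notin J_k$, the index $k$ is none of the $i_t$, and so $k^-$ is none of the $b_t$. It follows that:

- $\theta_k\asymp\delta$ if $k$ is one of the $b_t$, and $\theta_k\asymp1$ otherwise;
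- $|U_{k,k^-}|\asymp1$;
- $|U_{k,b_t}|\le\eta_{k^-}/\eta_{b_t}\le\delta$ for every $b_t<k$.

Thus, $U=U'D$, where $D$ is diagonal with the entries $\delta$ in positions $b_1,\dots,b_r$ and 1 elsewhere. The matrix $U'$ has bounded entries, and its diagonal entries are bounded away from zero. It becomes triangular when $a$ is moved to the first position, and it coincides with $I$ outside the principal submatrix on $\mathcal P\cup\{a\}$. Therefore, $U'$ and its inverse are bounded, and $\mu\asymp\delta^2$.

Now define $H$ by

$$w_k=\frac{e_k-\varepsilon e_{k^-}}{\sqrt{1+\varepsilon^2}}\quad\text{if }k\in\mathcal P\text{ and }a\in J_k,\qquad w_k=u_k\quad\text{otherwise}.$$

These vectors have the form (2.2) with $\gamma_k^{-2}\le1+\varepsilon^2$. Let $s$ be the number of modified rows.

The rows of $W$ outside $\mathcal P$ are those of $I$, so that $W^{-1}[\mathcal P,\mathcal P]=W[\mathcal P,\mathcal P]^{-1}$. By (3.5), the triangular matrix $W[\mathcal P,\mathcal P]$ has positive diagonal entries and nonpositive off-diagonal entries. Hence all the terms in the forward substitution for its inverse are nonnegative. Retaining only the term that corresponds to the whole path, we obtain

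$$(W^{-1})_{b_rb_1}\ge\frac{\prod_{k\in\mathcal P\setminus\{b_1\}}|W_{k,k^-}|}{\prod_{k\in\mathcal P}W_{kk}}\asymp\varepsilon^s\delta^{-r}. \tag{3.6}$$

Since $\lambda_{\min}(HAH^T)=\|W^{-1}\|_2^{-2}$, this proves (3.3). □

Every chain contains a long subchain of one of these two kinds, which leads to the following result.

**Theorem 3.1.** *Let $S$ have depth $q$ and at most $\nu$ positions in each column, the diagonal included. Then*

$$\max\big\{\lceil\sqrt q\,\rceil,\ \lceil q/\nu\rceil\big\}\le p(S)\le q. \tag{3.7}$$

*If $S$ has a chain of $q$ pairwise disjoint gaps, then $p(S)=q$.*

*Proof.* The upper bound is Theorem 2.1, and so we may assume that $q\ge1$. If $\varepsilon$ is small enough, the preconditioners in (3.3) satisfy $\min_i\gamma_i\ge1-\tau$. The largest eigenvalues of the preconditioned matrices lie in $[1,n]$. Hence (3.3) implies that $p(S)\ge r$. This proves the last assertion.

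Regard the gaps of Lemma 3.1 as the edges of an undirected graph. Their larger endpoints are distinct. The graph is therefore a forest, since the largest vertex of a cycle would be the larger endpoint of two edges. Let $\Delta$ be its maximum degree. An index belongs to at most $\nu$ of the sets $J_1,\dots,J_{n+1}$, whence $\Delta\le\min\{q,\nu\}$.

By coloring the edges greedily from the roots, we split the forest into $\Delta$ matchings. One of them has at least $\lceil q/\Delta\rceil$ edges, and Lemma 3.2 gives $p(S)\ge\lceil q/\Delta\rceil$. If $\Delta\ge2$, then Lemma 3.3, applied to the edges at a vertex of maximum degree, gives $p(S)\ge\Delta$. These inequalities imply (3.7). □

In problems with several unknowns per node, such as the elasticity problems in [1], patterns have a block structure. A *block version* $\widehat S$ of $S$ is obtained by replacing each index by a group of consecutive indices. The off-diagonal positions of a row in group $i$ are the earlier members of that group and all members of the groups $j\in J_i$.

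**Corollary 3.1.** *Every block version of $S$ has depth $q=q(S)$. If all groups have at least $\min\{q,\nu\}$ members, then $p(\widehat S)=q$.*

*Proof.* Treat $n+1$ as a group with one member. If $k$ is not the first member of its group, then $\widehat J_k=\widehat J_{k-1}\cup\{k-1\}$, and $k$ is not a break. The first member of group $i$ is a break exactly when $i$ is a break of $S$. Paths in $\widehat S$ project to paths in $S$, and paths in $S$ lift to paths through the first members. Hence the depths coincide.

Each index occurs in at most $\min\{q,\nu\}$ gaps of the chain from Lemma 3.1. Replacing its occurrences by different members of its group, we obtain a chain of $q$ disjoint gaps in $\widehat S$. □

Thus, for every pattern, the depth is exactly the smallest exponent that is valid for all block sizes.

We now answer the first question of Sec. 1. Row $i$ is said to be *full* if $J_i=\{1,\dots,i-1\}$.

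**Theorem 3.2.** *Let $k$ be the last row of $S$ that is not full, with $k=0$ if all rows are full. The following conditions are equivalent:*

(a) *inequality* (3.1) *holds with $p=1$;*

(b) *$q(S)\le1$;*

(c) *for every $i\le k$, the elements of $J_i$ are pairwise adjacent; that is, $k,k-1,\dots,1$ is a perfect elimination ordering of the graph on $\{1,\dots,k\}$.*

*If these conditions fail, then for all $\varepsilon,\delta\in(0,1)$ there are an SPD matrix $A$ and an approximate FSAI preconditioner $H$, differing from $G$ in a single row, such that*

$$K\le1+2\varepsilon^2,\qquad\operatorname{cond}(GAG^T)\asymp\mu^{-1}\asymp\delta^{-2},\qquad\operatorname{cond}(HAH^T)\ge c\,\varepsilon^2\big[\operatorname{cond}(GAG^T)\big]^2. \tag{3.8}$$

*Here $c>0$ and the implied constants are absolute.*

*Proof.* Theorem 2.1 shows that (b) implies (a). If $q\ge2$, then $p(S)\ge2$ by (3.7), and so (a) implies (b).

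If $k=0$, both (b) and (c) hold. If $k>0$, then $k+1$ is the last break, and every $i\le k$ is joined to it by an arc. Thus, $q=1+\max_{i\le k}d(i)$, and (b) means that there are no breaks among $1,\dots,k$. This clearly follows from (c). Conversely, it implies (c) by induction on $i$, in view of the inclusion $J_i\subseteq J_{m(i)}\cup\{m(i)\}$.

Suppose that (c) fails, so that some $J_i$ with $i\le k$ contains a gap $\{a,b\}$.

*Case 1: some index $j\ne i$ is not adjacent to $i$.* The gaps $\{a,b\}\Rightarrow\{j,i\}$ are disjoint. Use the construction of Lemma 3.2 with the path $b\to i$. Then $D_2=\varepsilon/\delta$, and (3.4) gives $\lambda_{\min}(HAH^T)\le2\delta^4/\varepsilon^2$.

*Case 2: $i$ is adjacent to all other indices.* Then $i<k$ and $i\in J_k$. If $\{a,b\}\subseteq J_k$, then Case 1 applies with $k$ in place of $i$. Otherwise, say $a\notin J_k$. Use the construction of Lemma 3.3 for the chain $\{a,b\}\Rightarrow\{a,k\}$ and the path $b\to i\to k$. Here $s=1$, and (3.6) gives $\lambda_{\min}(HAH^T)\le C\delta^4/\varepsilon^2$ with an absolute constant $C$.

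In both cases, only one row is modified and $\mu\asymp\delta^2$. Moreover, $GAG^T$ coincides with $I$ outside a principal submatrix of order 4, so that $\lambda_{\max}(GAG^T)\le4$. This proves (3.8). □

Theorem 3.2 gives a dichotomy for the total error $\ln K$ that can be tolerated if the condition number is to grow by at most a constant factor. For $q\le1$, any fixed bound on $\ln K$ suffices. For every other pattern, (3.8) shows that in the worst case one needs $\ln K=O(\mu)$. This order is also sufficient: if $\ln K\le\mu/4$, then $\|I-HG^{-1}\|_2\le1/2$ by (1.1), and the condition number grows by a factor of at most 9.

**Example 3.1.** Consider the $(2s+1)$-point pattern on the lexicographically ordered grid $\{1,\dots,N\}^s$, where $s,N\ge2$. The breaks are $n+1$ and the nodes with at least two coordinates greater than 1. The level $\sum_l(x_l-1)$ increases by one along each arc of the grid. A path from $(2,2,1,\dots,1)$ to the last node contains a break on each of the levels $2,\dots,s(N-1)$, and there are no breaks on the lower levels.

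Choose two predecessors of each break on this path, and append the gap $\{1,n\}$. The resulting gaps form a chain and are pairwise disjoint. Hence

$$p(S)=q(S)=s(N-1).$$

For the lexicographically ordered nine-point pattern on $\{1,\dots,N\}^2$, $N\ge4$, the breaks in the grid are the nodes $(x,y)$ with $2\le x\le N-1$ and $y\ge2$. The level $x+2y$ increases along arcs and ranges from $6$ to $3N-1$ on these nodes. All these levels occur on the path

$$(2,2),\ (3,2),\ (2,3),\ (3,3),\ \dots,\ (2,N),\ (3,N),\ \dots,\ (N-1,N).$$

The corresponding gaps $\{(x-1,y),(x+1,y-1)\}$ lie on distinct levels. Appending $\{1,n\}$, we obtain $p(S)=q(S)=3N-5$.

**Example 3.2.** The lower bound $\lceil\sqrt q\,\rceil$ can be attained when it is less than $q$. Let $n=5$ and

$$J_2=\{1\},\qquad J_3=\{2\},\qquad J_4=\{1,3\},\qquad J_5=\{2,3,4\}.$$

The breaks $4,5,6$ form a path, so that $q=3$. For every $A$, the vectors $v_2/\|v_2\|$, $u_3$, $u_5$ are orthonormal, and $v_2/\|v_2\|=\alpha_1u_1+\alpha_2u_2$ with $\alpha_1^2+\alpha_2^2=1$. Thus, a compression of $GAG^T$ to a three-dimensional subspace is the identity, and at least three eigenvalues of $GAG^T$ are not less than 1. It follows that $\det GAG^T\ge\mu^2$. By (1.2) and (3.7), $p(S)=2$.

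## 4. An example with local CG iterations

In this section, $S$ is the pattern of the lower triangular part of $A$. We denote by $H^{(k)}$ the preconditioner obtained after $k$ steps of the unpreconditioned CG method for the systems (2.1), with zero initial guesses and in exact arithmetic. An iterate that has reached the solution is left unchanged. The stopping criterion of [1] is

$$\max_{1\le i\le n}\frac{h_{ii}^{(k+1)}-h_{ii}^{(k)}}{h_{ii}^{(k)}}\le\mathrm{tol}. \tag{4.1}$$

**Theorem 4.1.** *There are absolute constants $C,\delta_0>0$ with the following property. For all $N\ge2$ and $0<\delta\le\delta_0$, there is an SPD matrix $A$ of order $9N$, with unit diagonal and block tridiagonal with $9\times9$ blocks, such that:*

(i) *$\operatorname{cond}A\le C/\delta$ and $\operatorname{cond}(GAG^T)\le C/\delta$;*

(ii) *$g_{ii}/h_{ii}^{(k)}\le1+C\delta$ for all $i$ and all $k\ge1$, and if $C\delta\le\mathrm{tol}\le0.4$, then* (4.1) *is first satisfied when $H^{(2)}$ is computed;*

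(iii) *$\operatorname{cond}\big(H^{(2)}AH^{(2)T}\big)\ge4^N/384$.*

*Proof.* All implied constants below are absolute, and $\delta$ is assumed to be sufficiently small.

*The matrix.* For $j=1,2,3$, set $\rho_j=(1-j\delta)/\sqrt2$ and

$$B_j=\begin{bmatrix}1&-\rho_j&0\\-\rho_j&1&-\rho_j\\0&-\rho_j&1\end{bmatrix},\qquad T_j=\begin{bmatrix}1&0&0\\\rho_j&1&0\\0&\rho_j&1\end{bmatrix}.$$

Let $B=\operatorname{diag}(B_1,B_2,B_3)$ and $T=\operatorname{diag}(T_1,T_2,T_3)$. The eigenvalues of $B_j$ are $j\delta$, $1$, and $2-j\delta$. Let $z_j\in\mathbb R^9$ have the entries $\frac12(1,\sqrt2,1)$ in the $j$th triple of positions and zeros elsewhere. Then $\|z_j\|=1$ and $Bz_j=j\delta z_j$. Define

$$f=e_1+e_4+e_7,\qquad x=16(3z_1-2z_2-z_3),\qquad b=Bx=16\delta(3z_1-4z_2-3z_3).$$

Direct computation gives

$$f^TBf=3,\qquad x^TBx=5120\,\delta,\qquad z_j^TT^{-1}f=\tfrac14(1+j^2\delta^2). \tag{4.2}$$

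Let $A$ be the symmetric block tridiagonal matrix with $N$ diagonal blocks $B$ and with the subdiagonal blocks $-Bfx^TB=-(Bf)b^T$. Let $\mathcal B$ be its block diagonal part. By (4.2),

$$\|\mathcal B^{-1/2}A\mathcal B^{-1/2}-I\|_2\le2\sqrt{3\cdot5120\,\delta}\le\tfrac12 .$$

Hence $A$ is SPD, $\lambda_{\max}(A)\le3$, and $\operatorname{cond}A\le6/\delta$.

*The exact preconditioner.* All entries of $b$ are nonzero, and the $j$th triple of $Bf$ is $(1,-\rho_j,0)$. Therefore, in every block row except the first, the three rows of the $j$th triple have the local systems

$$B\tilde g=b,\qquad\begin{bmatrix}B&-b\\-b^T&1\end{bmatrix}\tilde g=\rho_j\begin{bmatrix}-b\\1\end{bmatrix},\qquad\tilde g=\rho_j. \tag{4.3}$$

Their solutions are $x$, $(0,\dots,0,\rho_j)^T$, and $\rho_j$. In the first block row, the first system is absent, and the other two are both $\tilde g=\rho_j$.

Thus, $\widetilde G$ is block bidiagonal, with the diagonal blocks $T$ and the subdiagonal blocks $fx^T$. The numbers $g_{ii}^{-2}$ take the values $1$, $1-5120\delta$, and $1-\rho_j^2$, whence $1\le g_{ii}\le\sqrt2$.

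By (4.2), $x^TT^{-1}f=-56\delta^2$. For $l\ge1$, the blocks on the $l$th block subdiagonal of $\widetilde G^{-1}$ are therefore

$$(-T^{-1}fx^T)^l\,T^{-1}=-(56\delta^2)^{l-1}\,T^{-1}fx^TT^{-1}.$$

Summing a geometric series, we find that $\|G^{-1}\|_2=O(1)$. Since also $\|G\|_2=O(1)$, assertion (i) follows.

*The local iterations.* For the first system in (4.3), the squared energy norm of the error never exceeds its initial value $5120\delta$. For the second system, the first CG iterate is the right-hand side multiplied by

$$\frac{1+\|b\|^2}{1+2\|b\|^2+b^TBb}=1+O(\delta^2).$$

Its error has Euclidean norm $O(\delta)$. The same is true of all later iterates, because the Euclidean norm of the CG error does not increase [12]. The scalar systems are solved in one step.

By (2.3), we obtain $1\le g_{ii}/h_{ii}^{(k)}\le1+C\delta$ for $k\ge1$. Hence (4.1) holds for $k=1$ if $\mathrm{tol}\ge C\delta$. For $k=0$, the scalar systems give the relative increment $(1-\rho_j^2)^{-1/2}-1$, which exceeds $0.4$. This proves (ii).

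*The approximate preconditioner.* Let $x^{(2)}$ be the second CG iterate for $B\tilde g=b$. Then $x-x^{(2)}=\pi(B/\delta)x$, where $\pi$ is the quadratic polynomial with $\pi(0)=1$ that is orthogonal to $1$ and $t$ with respect to the weights $9,16,9$ at the points $1,2,3$. Explicitly,

$$\pi(t)=\frac{17(t-2)^2-9}{59},\qquad\pi(1)=\pi(3)=\frac8{59},\qquad\pi(2)=-\frac9{59}.$$

In particular, $x^{(2)}$ does not depend on $\delta$. By (4.2),

$$x^{(2)T}T^{-1}f=-4\big(3\pi(1)-2\pi(2)-\pi(3)\big)+O(\delta^2)=-\frac{136}{59}+O(\delta^2).$$

In block rows $2,\dots,N$, the matrix $\widetilde H^{(2)}$ has identical diagonal blocks $T'=T+O(\delta)$ and identical subdiagonal blocks $F=fx^{(2)T}+O(\delta)$. As $\delta\to0$, the matrix $(T')^{-1}F$ tends to a rank-one matrix with the eigenvalue $-136/59$. For small $\delta$, its spectral radius is therefore at least 2, and $\|T'\|_2\le2$.

The block $(N,2)$ of $(\widetilde H^{(2)})^{-1}$ equals $(-(T')^{-1}F)^{N-2}(T')^{-1}$, and so its norm is at least $2^{N-3}$. Since $h_{ii}^{(2)}\le\sqrt2$, we conclude that

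$$\lambda_{\min}\big(H^{(2)}AH^{(2)T}\big)\le\lambda_{\max}(A)\,\sigma_{\min}^2(H^{(2)})\le3\cdot2\cdot4^{3-N}.$$

The largest eigenvalue is at least 1, and (iii) follows. □

**Remark 4.1.** For a given $\mathrm{tol}\in(0,0.4]$, one can fix $\delta$ independently of $N$. Then both $A$ and $GAG^T$ have bounded condition numbers, whereas the accepted preconditioner gives an exponentially large one. If instead $\delta=N^{-2}$, then $K\to1$ as $N\to\infty$ and $\operatorname{cond}(GAG^T)=O(N^2)$, but (iii) still holds. Thus, the growth cannot be attributed to the factor $K$ in (2.7).

## 5. Conclusions and final remarks

The worst-case effect of local errors on the condition number is governed by the depth of the sparsity pattern. For band patterns, and more generally for perfect elimination patterns bordered by full rows, the diagonal ratios $h_{ii}/g_{ii}$ alone control the relative growth of the condition number for every SPD matrix. For any other pattern, an arbitrarily small fixed error in one row can square the condition number, up to a constant factor. For the lexicographically ordered grid patterns of Example 3.1, the exponent grows linearly with the side of the grid, whereas a multicolor ordering bounds it by the number of colors.

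These results concern the spectral condition number in the worst case, and they do not conflict with the favorable experiments in [1]. They give no lower bounds for the number of global CG iterations, and the estimates of that number based on Kaporin's functional [4] remain valid. Note also that Theorem 4.1 deals with unpreconditioned local iterations, whereas the experiments in [1] use preconditioned block iterations.

The exponent $p(S)$ has been found exactly for $q\le2$, for patterns having a chain of $q$ disjoint gaps, and for block patterns with sufficiently large blocks. For the remaining patterns, we have proved the bounds (3.7). Example 3.2 shows that the equality $p(S)=q(S)$ can fail, and we do not know whether $p(S)$ can be of order $\sqrt q$ for large $q$.

## REFERENCES

1. A. Yu. Yeremin, L. Yu. Kolotilina, and A. A. Nikishin, "Factorized sparse approximate inverse preconditionings. III. Iterative construction of preconditioners," *J. Math. Sci.*, **101**, No. 4 (2000).
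2. L. Yu. Kolotilina and A. Yu. Yeremin, "Factorized sparse approximate inverse preconditionings. I: Theory," *SIAM J. Matrix Anal. Appl.*, **14**, 45–58 (1993).
3. Y. P. Hong and C. T. Pan, "A lower bound for the smallest singular value," *Linear Algebra Appl.*, **172**, 27–32 (1992).
4. I. E. Kaporin, "New convergence results and preconditioning strategies for the conjugate gradient method," *Numer. Linear Algebra Appl.*, **1**, 179–210 (1994).
5. E. Kaminetz and R. J. Webber, "Everything is Vecchia: Unifying low-rank and sparse inverse Cholesky approximations," arXiv:2603.05709 (2026).
6. L. Yu. Kolotilina, A. A. Nikishin, and A. Yu. Yeremin, "Factorized sparse approximate inverse preconditionings. IV: Simple approaches to rising efficiency," *Numer. Linear Algebra Appl.*, **6**, 515–531 (1999).
7. Z. Jia and Q. Zhang, "Robust dropping criteria for F-norm minimization based sparse approximate inverse preconditioning," arXiv:1203.2325 (2012).
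8. E. Carson and N. Khan, "Mixed precision iterative refinement with sparse approximate inverse preconditioning," arXiv:2202.10204 (2022).
9. P. Torrente Badia, D. Pérez García, A. Garcia-Saez, and S. Carignano, "Factorized approximate inverse preconditioners in the tensor train format," arXiv:2611.03859 (2026).
10. D. J. Rose, R. E. Tarjan, and G. S. Lueker, "Algorithmic aspects of vertex elimination on graphs," *SIAM J. Comput.*, **5**, 266–283 (1976).
11. R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz, "Positive definite completions of partial Hermitian matrices," *Linear Algebra Appl.*, **58**, 109–124 (1984).
12. M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *J. Res. Nat. Bur. Standards*, **49**, 409–436 (1952).
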